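# A Short Proof of the Non-Asymptotic Error Bound for Social Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the bound of Hu, Bordignon, Kayaalp and Sayed on the error probability of social machine learning with finitely many samples. Replacing the loss by a supporting line on the training sample reduces the analysis of training to a tail bound for a single random variable. This analysis needs no uniform convergence of the risk, no contraction principle and no union bound, and it gives a stronger estimate under a weaker hypothesis. The resulting error bound holds for every strongly-connected network, and it contains the original one whenever the matrix inequality quoted in the original proof is valid. An example shows that the original network constant is incorrect in general, and a replacement valid for all networks is provided.

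**Keywords:** Social machine learning, probability of error, decision margin, non-asymptotic analysis

## 1. Introduction

In social machine learning (SML) [2, 3, 4], a network of agents classifies a stream of observations without knowing the statistical models behind them. Each agent first fits a classifier to its own labeled examples (the *training* phase). The agents then accumulate the outputs of these classifiers over time and average them over a graph (the *prediction* phase).

The main result of Hu, Bordignon, Kayaalp and Sayed [1, Theorem 3] concerns the case where both phases use finitely many samples. In the notation recalled below, it states that if $\rho<\mathcal E$ and $S\ge\kappa_0/\delta$, then the error probability of agent $k$ after $S$ observations satisfies

$$
P^e_{k,S}\le 2\exp\Big\{-\frac{8N_{\max}}{\alpha^2\beta^2}(\mathcal E-\rho)^2\Big\}+\exp\Big\{-\frac{(\delta S-\kappa_0)^2}{2\beta^2S}\Big\},\qquad \kappa_0\triangleq\frac{8\beta\log K}{1-\sigma}. \tag{1}
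$$

The first term bounds the probability that training fails to produce a decision margin $\delta$. The second bounds the conditional probability of error when that margin is attained.

Most of the work in [1] goes into the first term. The failure event is split in two at a free threshold. The two parts are controlled by two uniform deviation bounds imported from [2], one for the training mean and one for the risk. The latter requires the contraction principle for Rademacher averages. The threshold is then tuned to balance two exponents.

We show that these steps can be dropped, because the expected risk of the trained classifier never has to be estimated. The margin is linear in the classifier, and convexity converts a small *empirical* risk into a linear inequality on the sample. Only linear statistics then have to be transferred from the sample to the population. One application of the bounded-differences inequality does this. It also removes the prefactor $2$ in (1) and replaces $\rho$ by $\rho/3$.

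One qualification is necessary. The value of $\kappa_0$ comes from the inequality

$$
\sum_{t\ge0}\sum_{\ell=1}^K\big|[A^t]_{\ell k}-p_\ell\big|\le\frac{4\log K}{1-\sigma}, \tag{2}
$$

which is quoted without proof in [1, Lemma 3]. For general left-stochastic matrices (2) is false, and Section 5 shows that **(1) itself is false in that generality**. We therefore prove the theorem for all networks in terms of a mixing constant. This gives (1), with the printed $\kappa_0$, for every matrix satisfying (2), that is, wherever the proof in [1] is valid. We also verify the printed constant for the usual combination rules on undirected graphs, and show that $4\beta(K-1)/(1-\sigma)$ can replace it for every network.

***Related works.*** The use of convexity to turn a small risk into a separation of class means comes from [2, 3]. There, as in [1], it is applied to the expected risk. The recent work [5] extends the training bound of [1] to approximate minimizers, keeping the same prefactor and form of exponent. The step we believe to be new is to linearize the empirical risk instead, and to merge all training fluctuations into one variable. Symmetrization and comparison with a fixed near-optimal function are standard [6].

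Our treatment of the prediction phase is a condensed form of the argument in [1], which has precedents in [7, 8], and we claim no novelty for it. Inequality (2) is attributed in [1] to [8], where the weights are doubly stochastic; see also [7, Lemma 2]. Our matrix estimates adapt Seneta's trace bound [9] and the usual $\ell^2$ mixing argument [10]. The counterexample is built on the reversed winning-streak chain [10]. That general mixing bounds need more than a spectral gap is well known [10, 11].

*Notation:* Symbols largely follow [1], and a tilde marks quantities from the training phase. We write $e_k$ for the $k$-th basis vector and $\mathbf 1$ for the all-ones vector. Logarithms are natural. As in [1], empirical minimizers are assumed to exist, and minimizers and suprema are taken to be measurable.

## 2. The SML strategy

There are $K$ agents and two classes $\gamma\in\{+1,-1\}$. Under class $\gamma$, the features of agent $k$ have an unknown law $L_k(\cdot|\gamma)$.

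### 2.1. Training phase

Agent $k$ holds $N_k$ pairs $(\widetilde h_{k,n},\widetilde\gamma_{k,n})$. In each pair the label is uniform, and the feature has law $L_k(\cdot|\widetilde\gamma_{k,n})$ given the label. Let $N_{\max}\triangleq\max_kN_k$, and let $\widetilde z_n$ collect the $n$-th pairs of all agents with $N_k\ge n$. The blocks $\widetilde z_1,\dots,\widetilde z_{N_{\max}}$ are independent. Independence across agents within a block is not needed.

Given a loss $\Phi$ and a function class $\mathcal F_k$, agent $k$ computes

$$
\widetilde f_k\in\arg\min_{f_k\in\mathcal F_k}\frac1{N_k}\sum_{n=1}^{N_k}\Phi\big(\widetilde\gamma_{k,n}f_k(\widetilde h_{k,n})\big). \tag{3}
$$

Its classifier is the centered function

$$
\widetilde c_k\triangleq\widetilde f_k-\widetilde\mu_k(\widetilde f_k),\qquad \widetilde\mu_k(f_k)\triangleq\frac1{N_k}\sum_{n=1}^{N_k}f_k(\widetilde h_{k,n}).
$$

**Assumption 1 (Loss).** The function $\Phi:\mathbb R\to\mathbb R_+$ is convex, non-increasing and $L_\Phi$-Lipschitz, with $L_\Phi>0$.

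**Assumption 2 (Bounded classes).** For some $\beta>0$, all functions in all the classes $\mathcal F_k$ take values in $[-\beta,\beta]$.

### 2.2. Prediction phase

A true class $\gamma_0$ is in force, and agent $k$ observes $h_{k,i}\sim L_k(\cdot|\gamma_0)$ at each time $i\ge1$. Given $\gamma_0$, the snapshots $(h_{1,i},\dots,h_{K,i})$ are independent over time and independent of the training data. Starting from $\lambda_{k,0}=0$, the agents run

$$
\lambda_{k,i}=\sum_{\ell=1}^Ka_{\ell k}\big(\lambda_{\ell,i-1}+\widetilde c_\ell(h_{\ell,i})\big) \tag{4}
$$

and decide by the sign of $\lambda_{k,i}$.

**Assumption 3 (Network).** The matrix $A=[a_{\ell k}]$ is nonnegative with $\mathbf 1^\top A=\mathbf 1^\top$. Its graph is strongly connected and has a self-loop.

By the Perron–Frobenius theorem, there is a positive probability vector $p$ with $Ap=p$, and $A^t\to p\mathbf 1^\top$ geometrically fast. We denote by $\sigma<1$ the largest modulus among the eigenvalues of $A$ other than the simple eigenvalue $1$.

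## 3. Consistency of training

For $f=(f_1,\dots,f_K)\in\mathcal F\triangleq\prod_k\mathcal F_k$ and $s\in\{+1,-1\}$, let

$$
\mu_k^s(f_k)\triangleq\mathbb E_{h\sim L_k(\cdot|s)}f_k(h),\qquad \mu^s(f)\triangleq\sum_kp_k\mu_k^s(f_k),\qquad \widetilde\mu(f)\triangleq\sum_kp_k\widetilde\mu_k(f_k).
$$

For $\delta\ge0$, the event of *$\delta$-margin consistent training* is

$$
\mathcal C_\delta\triangleq\Big\{s\big(\mu^s(\widetilde f)-\widetilde\mu(\widetilde f)\big)>\delta\ \text{ for both } s=\pm1\Big\}.
$$

The target risk, the Rademacher complexity and the imbalance penalty of the network are

$$
\mathsf R^o\triangleq\sum_kp_k\inf_{f_k\in\mathcal F_k}\mathbb E\,\Phi\big(\widetilde\gamma_{k,1}f_k(\widetilde h_{k,1})\big),
$$

$$
\rho\triangleq\sum_kp_k\,\mathbb E\sup_{f_k\in\mathcal F_k}\Big|\frac1{N_k}\sum_{n=1}^{N_k}r_nf_k(\widetilde h_{k,n})\Big|,\qquad \alpha\triangleq\sum_kp_k\frac{N_{\max}}{N_k},
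$$

where the $r_n$ are independent uniform signs, independent of the data. Finally, $\mathcal E=\mathcal E_\Phi(\mathsf R^o,\delta)$ is the solution of

$$
\Phi(\delta+4\mathcal E)=\mathsf R^o+8L_\Phi\mathcal E. \tag{5}
$$

The solution exists and is unique, since the left side is continuous and non-increasing in $\mathcal E$ and the right side is affine with positive slope. This is the quantity used in [1], where $\delta+4\mathcal E$ is called $d_\delta^\star$.

**Theorem 1 (Training guarantee).** *Under Assumptions 1–3, if $\delta\ge0$ and $\rho<3\mathcal E$, then*

$$
\mathbb P(\overline{\mathcal C_\delta})\le\exp\Big\{-\frac{8N_{\max}}{\alpha^2\beta^2}\Big(\mathcal E-\frac\rho3\Big)^2\Big\}. \tag{6}
$$

*Proof.* See Appendix A. ∎

When $\rho<\mathcal E$, the right side of (6) is at most half of the first term in (1). Theorem 1 therefore contains Theorems 1 and 2 of [1]. The additional hypotheses made there, namely $\Phi'(0)<0$, $\mathsf R^o<\Phi(0)$ and $\delta<\delta_{\max}$, need not be imposed separately.

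## 4. Non-asymptotic classification performance

Let $\mathcal M_{k,i}\triangleq\{\gamma_0\lambda_{k,i}\le0\}$ and $P^e_{k,i}\triangleq\mathbb P(\mathcal M_{k,i})$. The transient effect of the network on agent $k$ is measured by the *mixing constant*

$$
\tau_k\triangleq\sup_{i\ge1}\Big\|\sum_{t=1}^i(A^te_k-p)\Big\|_1 .
$$

**Theorem 2 (Classification error).** *Let Assumptions 1–3 hold, let $\delta>0$, and let $\kappa\ge2\beta\tau_k$. For every positive integer $S\ge\kappa/\delta$,*

$$
\mathbb P(\mathcal M_{k,S}\,|\,\mathcal C_\delta)\le\exp\Big\{-\frac{(\delta S-\kappa)^2}{2\beta^2S}\Big\} \tag{7}
$$

*whenever $\mathbb P(\mathcal C_\delta)>0$. If $\rho<3\mathcal E$, then also*

$$
P^e_{k,S}\le\exp\Big\{-\frac{8N_{\max}}{\alpha^2\beta^2}\Big(\mathcal E-\frac\rho3\Big)^2\Big\}+\exp\Big\{-\frac{(\delta S-\kappa)^2}{2\beta^2S}\Big\}. \tag{8}
$$

*Proof.* See Appendix B. ∎

By the triangle inequality, $\tau_k$ is at most the left side of (2). For any matrix satisfying (2) we may thus take $\kappa=\kappa_0$, and both assertions of [1, Theorem 3] follow.

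The next result supplies explicit values of $\kappa$ without assuming (2). Let $D\triangleq\operatorname{diag}(p)$, and let $\varsigma$ be the spectral norm of $D^{-1/2}(A-p\mathbf 1^\top)D^{1/2}$.

**Proposition 1 (Explicit network constants).** *Let Assumption 3 hold.*

*(a) One always has $\tau_k\le 2(K-1)/(1-\sigma)$. Hence Theorem 2 holds with $\kappa=4\beta(K-1)/(1-\sigma)$.*

*(b) If $\varsigma<1$ and $p_k\ge K^{-2}$, then $\tau_k\le4\log K/(1-\varsigma)$. Hence Theorem 2 holds with $\kappa=8\beta\log K/(1-\varsigma)$.*

*Proof.* See Appendix C. ∎

If $D^{-1/2}AD^{1/2}$ is symmetric, or more generally normal, the spectral theorem gives $\varsigma=\sigma$, and part (b) yields exactly $\kappa_0$. This covers all symmetric policies, such as the Metropolis rule, for which $p_k=1/K$. It also covers uniform averaging on an undirected graph with neighborhood sizes $n_k$. In that case $p_k=n_k/\sum_\ell n_\ell\ge K^{-2}$ and $AD$ is symmetric, so $D^{-1/2}AD^{1/2}$ is symmetric too. For a general doubly stochastic matrix, $\varsigma$ is the second singular value.

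## 5. A numerical counterexample

This section shows that Assumption 3 alone does not justify the constant $\kappa_0$.

### 5.1. Network

Let $K\ge4$ and $p=(2^{-1},2^{-2},\dots,2^{-(K-1)},2^{-(K-1)})^\top$. Define the columns of $A$ by

$$
Ae_1=p,\qquad Ae_k=e_{k-1}\quad(1<k<K),\qquad Ae_K=\tfrac12(e_{K-1}+e_K).
$$

Agent 1 listens to every agent, including itself, and each other agent listens to its predecessor. Assumption 3 therefore holds. Moreover,

$$
Ap=\tfrac12p+\sum_{k=2}^{K-1}2^{-k}e_{k-1}+2^{-K}(e_{K-1}+e_K)=p .
$$

For $k<K$ we have $A^ke_k=p$, so $A^{K-1}e_k=p$. Since $A^{K-1}p=p$ and $p_K>0$, linearity gives $A^{K-1}e_K=p$ as well. Thus $A^{K-1}=p\mathbf 1^\top$ and $\sigma=0$.

### 5.2. Classification task

Agent 1 observes $h=\gamma$, and $\mathcal F_1$ contains only the identity function on $\{\pm1\}$. Every other agent observes a constant and has $\mathcal F_k=\{0\}$. Take the hinge loss $\Phi(x)=\max(0,1-x)$, the margin $\delta=1/4$, and $N_k=10^4$ for all $k$. Then

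$$
\alpha=\beta=L_\Phi=1,\qquad \mathsf R^o=\tfrac12<\Phi(0),\qquad \rho\le\frac{1}{2\sqrt{N_1}}=\frac1{200}<\frac1{48}=\mathcal E .
$$

The constant $\delta_{\max}$ of [1] equals $1/2$ here, so all hypotheses of [1, Theorem 3] are met.

Only $\widetilde c_1$ is nonzero, and its values need $K-2$ steps to reach agent $K-1$. Hence $\lambda_{K-1,S}=0$ for $S\le K-3$, whatever the data, and

$$
P^e_{K-1,S}=\mathbb P(\mathcal M_{K-1,S}\,|\,\mathcal C_\delta)=1\qquad(S\le K-3). \tag{9}
$$

Now take $K=403$ and $S=400$. Then $\kappa_0=8\log403<48$ and $S\ge\kappa_0/\delta$, while the right side of (1) is at most

$$
2e^{-20}+e^{-52^2/800}<0.04 .
$$

This contradicts (9). Breaking ties with a fair coin would not help, since the error probability would then be $1/2$.

For general $K$, (9) shows that (7) can hold for all $S\ge\kappa/\delta$ only if $\kappa\ge(K-3)/4$. The linear growth in Proposition 1(a) is therefore unavoidable.

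## 6. Concluding remarks

The finite-sample guarantee for SML follows from one supporting line, symmetrization, and one concentration step for each phase. The training rule (3) enters the proof only through the first inequality in (12) below. If the $p$-weighted empirical risk is minimized only to within $\varepsilon$, the same proof works with $\mathsf R^o+\varepsilon$ in place of $\mathsf R^o$ in (5). This recovers and sharpens [5, Proposition 2] as well.

## Appendix A. Proof of Theorem 1

We use two textbook facts, whose short proofs are recalled for completeness.

**Lemma 1 (Bounded differences [12]).** *Let $X$ be a function of $N$ independent random variables that changes by at most $b>0$ when any one of them is changed. Then, for $\epsilon\ge0$,*

$$
\mathbb P(X-\mathbb EX\ge\epsilon)\le\exp\{-2\epsilon^2/(Nb^2)\}.
$$

*Proof.* Reveal the variables one at a time. Given the past, each increment of the conditional mean of $X$ is centered and lies in an interval of length $b$. By Hoeffding's lemma, its conditional moment generating function at $\xi$ is at most $e^{\xi^2b^2/8}$. Thus $\mathbb Ee^{\xi(X-\mathbb EX)}\le e^{N\xi^2b^2/8}$. Apply Markov's inequality with $\xi=4\epsilon/(Nb^2)$. ∎

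**Lemma 2 (Symmetrization [6]).** *For i.i.d. $x_1,\dots,x_N$ and a uniformly bounded class $\mathcal G$,*

$$
\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_ng(x_n)-\mathbb Eg(x_1)\Big|\le2\,\mathbb E\sup_{g\in\mathcal G}\Big|\frac1N\sum_nr_ng(x_n)\Big|.
$$

*Proof.* With an independent copy $(x_n')$, the left side is at most $\mathbb E\sup_g|N^{-1}\sum_n(g(x_n)-g(x_n'))|$. Since $x_n$ and $x_n'$ can be swapped, multiplying the $n$-th difference by $r_n$ leaves this expectation unchanged. Apply the triangle inequality. ∎

We now prove the theorem. For a family $g=(g_k)$ of functions of $(h,\gamma)$, define the empirical and population averages

$$
\widetilde Q[g]\triangleq\sum_k\frac{p_k}{N_k}\sum_{n=1}^{N_k}g_k(\widetilde h_{k,n},\widetilde\gamma_{k,n}),\qquad Q[g]\triangleq\sum_kp_k\,\mathbb E\,g_k(\widetilde h_{k,1},\widetilde\gamma_{k,1}).
$$

An expression such as $\gamma f$ stands for the family $g_k(h,\gamma)=\gamma f_k(h)$.

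**Step 1: Reduction to one variable.** The factor $\gamma+s$ equals $2s$ when $\gamma=s$ and vanishes otherwise. As labels are uniform, $Q[(\gamma+s)f]=s\mu^s(f)$. Hence, for all $f\in\mathcal F$ and $s=\pm1$,

$$
\widetilde Q[\gamma f]=s\big(\mu^s(f)-\widetilde\mu(f)\big)+(\widetilde Q-Q)[(\gamma+s)f]. \tag{10}
$$

Let $Z$ be the supremum of the last term over $f\in\mathcal F$ and $s=\pm1$. On $\overline{\mathcal C_\delta}$, identity (10) gives $\widetilde Q[\gamma\widetilde f]\le\delta+Z$.

By Assumption 1, $\Phi$ has a supporting line at $\delta+4\mathcal E$ with slope $-\theta$, where $0\le\theta\le L_\Phi$. By (5), this means

$$
\Phi(x)\ge\mathsf R^o+(8L_\Phi+4\theta)\mathcal E-\theta(x-\delta)\qquad\text{for all }x\in\mathbb R. \tag{11}
$$

Fix a deterministic $f^\circ\in\mathcal F$. Use (3), and then average (11) over the training sample. On $\overline{\mathcal C_\delta}$ we obtain

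$$
T\triangleq\widetilde Q[\Phi(\gamma f^\circ)]+\theta Z\ \ge\ \widetilde Q[\Phi(\gamma\widetilde f)]+\theta Z\ \ge\ \mathsf R^o+(8L_\Phi+4\theta)\mathcal E. \tag{12}
$$

**Step 2: The mean of $T$.** We have

$$
Z\le\sup_f\big|(\widetilde Q-Q)[\gamma f]\big|+\sup_f\big|(\widetilde Q-Q)[f]\big|.
$$

By Lemma 2, applied to each agent, each term has mean at most $2\rho$. For the first term we use that, given the data, the products $r_n\widetilde\gamma_{k,n}$ are again independent uniform signs. Therefore

$$
\mathbb ET\le\mathsf R^o+\eta+4\theta\rho,\qquad \eta\triangleq Q[\Phi(\gamma f^\circ)]-\mathsf R^o. \tag{13}
$$

The choice of $f^\circ$ makes $\eta\ge0$ as small as we wish.

**Step 3: The tail of $T$.** The functions $\Phi(\gamma f_k^\circ)$ and $(\gamma+s)f_k$ take values in intervals of lengths $2L_\Phi\beta$ and $4\beta$, respectively. One block $\widetilde z_n$ has total weight at most $\sum_kp_k/N_k=\alpha/N_{\max}$ in $\widetilde Q$. Changing that block thus changes $T$ by at most

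$$
b=\frac{w\alpha\beta}{N_{\max}},\qquad w\triangleq2L_\Phi+4\theta .
$$

Since $\theta\le L_\Phi$, we have $8L_\Phi+4\theta\ge2w$ and $4\theta\le2w/3$. Also $\mathcal E>\rho/3\ge0$. By (12) and (13), the event $\overline{\mathcal C_\delta}$ implies

$$
T-\mathbb ET\ge2w(\mathcal E-\rho/3)-\eta .
$$

Applying Lemma 1 to the $N_{\max}$ blocks and letting $\eta\to0$ gives

$$
\mathbb P(\overline{\mathcal C_\delta})\le\exp\Big\{-\frac{8w^2(\mathcal E-\rho/3)^2}{N_{\max}b^2}\Big\},
$$

which is (6). ∎

## Appendix B. Proof of Theorem 2

Condition on $\gamma_0=s$ and on a training set for which $\mathcal C_\delta$ holds. Unrolling (4) gives

$$
\lambda_{k,S}=\sum_{t=1}^S\sum_{\ell=1}^K[A^t]_{\ell k}\,\widetilde c_\ell(h_{\ell,S+1-t}).
$$

Put $u_\ell\triangleq s\big(\mu_\ell^s(\widetilde f_\ell)-\widetilde\mu_\ell(\widetilde f_\ell)\big)$. Then $\|u\|_\infty\le2\beta$ and $u^\top p>\delta$, so

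$$
\mathbb E[s\lambda_{k,S}]=S\,u^\top p+u^\top\sum_{t=1}^S(A^te_k-p)\ge\delta S-\kappa\ge0 .
$$

Each $A^te_k$ is a probability vector, and each $\widetilde c_\ell$ takes values in an interval of length $2\beta$. Changing one snapshot therefore changes $\lambda_{k,S}$ by at most $2\beta$.

Lemma 1, applied to $-s\lambda_{k,S}$ with $\epsilon=\delta S-\kappa$, bounds the conditional probability of $\{s\lambda_{k,S}\le0\}$ by the right side of (7). Averaging over $s$ and over the training sets in $\mathcal C_\delta$ proves (7). Finally, (8) follows from Theorem 1 and

$$
P^e_{k,S}\le\mathbb P(\overline{\mathcal C_\delta})+\mathbb P(\mathcal M_{k,S}\,|\,\mathcal C_\delta).\qquad∎
$$

## Appendix C. Proof of Proposition 1

**(a)** Let $G\triangleq\sum_{t\ge0}(A^t-p\mathbf 1^\top)$. Then

$$
\mathbf 1^\top G=0,\qquad G-GA=I-p\mathbf 1^\top,\qquad \operatorname{tr}G=\sum_{t\ge0}(\operatorname{tr}A^t-1)\le\frac{K-1}{1-\sigma}.
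$$

For $j\ne\ell$, the second identity gives $G_{\ell j}=\sum_mG_{\ell m}a_{mj}-p_\ell<\max_mG_{\ell m}$. Each row of $G$ thus attains its maximum on the diagonal.

Let $d$ be the vector of diagonal entries of $G$. For any probability vector $q$, the vector $d-Gq$ is nonnegative with sum $\operatorname{tr}G$, so $\|d-Gq\|_1=\operatorname{tr}G$. Telescoping with the second identity, and comparing both resulting terms with $d$, we get

$$
\Big\|\sum_{t=1}^i(A^te_k-p)\Big\|_1=\big\|GAe_k-GA^{i+1}e_k\big\|_1\le2\operatorname{tr}G\le\frac{2(K-1)}{1-\sigma}.
$$

**(b)** Let $x_t\triangleq\|D^{-1/2}(A^te_k-p)\|_2$. Since $A^{t+1}e_k-p=(A-p\mathbf 1^\top)(A^te_k-p)$, we have $x_{t+1}\le\varsigma x_t$. Moreover,

$$
x_0=\sqrt{1/p_k-1}\le\sqrt{K^2-1}\le2(K-1).
$$

By the Cauchy–Schwarz inequality and the bound $1-y\le\log(1/y)$,

$$
\|A^te_k-p\|_1\le\min\{2,x_t\}\le\frac{4x_t}{2+x_t}\le\frac4{1-\varsigma}\cdot\frac{x_t-x_{t+1}}{2+x_t}\le\frac4{1-\varsigma}\log\frac{2+x_t}{2+x_{t+1}} .
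$$

Summing over $t\ge0$ gives

$$
\tau_k\le\frac{4\log(1+x_0/2)}{1-\varsigma}\le\frac{4\log K}{1-\varsigma}.\qquad∎
$$
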